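# No number of rays and no number of restarts is enough: an exponential lower bound for adjustment paths on the simplotope

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial algorithms for the nonlinear complementarity problem on the simplotope differ in their rays, their triangulations and their restarts. In a polymatrix game, the paths of the sum-ray, product-ray and exponent-ray algorithms from an interior point share one property: a unique best reply never has less probability than at the starting point. We show that this property alone can force exponential length.

We construct polymatrix games with N players, at most three strategies per player, bounded degree, bounded integer coefficients and a unique equilibrium. Every path with this property from the barycentre to a solution of a certain fixed accuracy has length $2^{\Omega(N)}$, however often it is restarted. The bound persists if restarts may use averages of a bounded number of stored points. It applies to the sum- and product-ray algorithms with all grid sizes, to linear tracing and to the logit homotopy. It applies to the exponent-ray algorithm if its restarts are interior or its first grid is finer than a constant.

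Two upper bounds complete the result. The exponent is optimal up to a constant factor. Moreover, if each player may choose his own reference point among three stored points, then every finite game has a path of at most 4N+1 segments to an equilibrium.

Keywords: simplicial algorithm, restart, equilibrium, complementarity, lower bound

## 1. Introduction

Consider a game with N players in which player j has $n_j+1$ pure strategies. Its mixed strategy vectors form the simplotope

$$S=\prod_{j=1}^N S^{n_j},$$

where $S^{n_j}$ is the unit simplex of dimension $n_j$. Let $u_{jk}(x)$ be the payoff to player j for using strategy k against x, and put

$$z_{jk}(x)=u_{jk}(x)-x_j^Tu_j(x).$$

Then $x_j^Tz_j(x)=0$, and the Nash equilibria are the solutions of the nonlinear complementarity problem $z(x)\le 0$. We call x an *ε-solution* if no component of z(x) exceeds ε. The game is a *polymatrix game* if each $u_{jk}$ is an affine function of the strategies of the other players.

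Doup, van den Elzen and Talman [5] compare three simplicial restart algorithms for this problem. These are the sum-ray algorithm [13], the product-ray algorithm [6] and their own exponent-ray algorithm, with $\sum_j(n_j+1)$, $\prod_j(n_j+1)$ and $\prod_j(2^{n_j+1}-2)$ rays respectively. They prove finite termination and interpret the paths as adjustment processes. In their experiments the choice of rays has a considerable effect. One may therefore ask whether other rays, another triangulation or better timed restarts could improve finite termination to a polynomial bound.

Exponential examples are known for particular paths. Todd [16] gave them for piecewise linear homotopy algorithms, and Savani and von Stengel [15] for the Lemke–Howson algorithm. Closest to our subject, Goldberg, Papadimitriou and Savani [8] showed that the linear tracing procedure can reverse direction exponentially often. They also showed that its outcome, and those of several related methods, are PSPACE-complete to compute. These results do not bound a method that may abandon its path at any moment and start a new one from the point reached.

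Other lower bounds hold for whole classes of methods. Hirsch, Papadimitriou and Vavasis [12] treat all fixed point algorithms that use only function values. Such an argument is unavailable for polymatrix games, where $1+\sum_jn_j$ evaluations determine z. For potential games there are exponential bounds on all sequences of improving moves [7] and on a large class of learning rules [2]. The algorithms of [5] belong to neither class, since their paths can turn back and move against the players' incentives.

In this paper we bound all paths with the following property: a unique best reply has at least the probability it had at the last restart. For N a multiple of 54, $N\ge108$, we give one polymatrix game in which every such path from the barycentre to a (1/1404)-solution has length at least

$$2^{N/54-2}.$$

The path and its restarts may be chosen with full knowledge of the game, and no complexity assumption is needed. More generally, let δ > 0 and r ≥ 1. There are games, with coefficients and accuracy depending on δ and r, for which the length is $2^{\Omega(N/r^2)}$. This holds from every starting point with all probabilities at least δ, even if the point of comparison is any average of r stored points.

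The idea of bounding all paths in a region, rather than one path, appears for interior point methods in [1]. Players are used as logical gates as in [3], and our use of two thresholds resembles the purification gate of [4]. Gates that permit a move without forcing it occur in constraint logic [10]. Our gates are connected by requests and acknowledgements, as in asynchronous circuits, and the counting argument is of the kind used for pebble games [14]. The particular difficulty here is that a path may return freely to the probabilities it had at a restart. A restart can therefore save a piece of work for repeated use, and the game must make this unprofitable.

Section 2 defines adjustment paths and shows that the known procedures generate them. Section 3 presents the game and determines its solutions. The lower bound is proved in section 4. Section 5 applies it to the algorithms and gives the two upper bounds.

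## 2. Adjustment paths on the simplotope

Lengths are measured in the maximum norm. A line segment in S has length at most one, so a lower bound on the length of a piecewise linear path also bounds its number of segments.

**Definition 2.1** Let η ≥ 0. A point $x\in S$ is *η-consistent* with $w\in S$ if, for all j and k,

$$x_{jk}<w_{jk}\quad\text{implies}\quad u_{jk}(x)\le u_{jh}(x)+\eta\ \text{ for some }h\ne k. \tag{2.1}$$

For η = 0 this says that a unique best reply has at least its probability in w. Nothing is required of the other strategies.

**Definition 2.2** A continuous map $x:[0,1]\to S$ with $x(0)=v$ is an *adjustment path with tolerance η and memory r* if there are times $0=t_0<\dots<t_R=1$ and sets $W_1,\dots,W_R\subset S$, each of at most r points, such that

(i) $W_1=\{v\}$ and $W_{\nu+1}\subset\operatorname{conv}(W_\nu\cup\{x(t_\nu)\})$;

(ii) for each $t\in(t_{\nu-1},t_\nu]$, the point x(t) is η-consistent with some point of $\operatorname{conv}W_\nu$.

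We call $(t_{\nu-1},t_\nu]$ the ν-th *round*. We write $W(t)=W_\nu$ for t in this round, and $W(0)=W_1$.

The number of rounds is unrestricted. An *ordinary restart* is the choice $W_{\nu+1}=\{x(t_\nu)\}$, which needs memory one. A larger memory allows comparison with earlier restart points or with running averages.

We now recall what we need from [5]. Let $\bar z$ be the piecewise linear approximation of z on the triangulation. Each algorithm follows a path from its starting point v and traces one segment per linear programming pivot step.

On the paths of the sum- and product-ray algorithms [5, section 4],

$$x_{jh}>v_{jh}\quad\text{implies}\quad \bar z_{jh}(x)=\max_k\bar z_{jk}(x). \tag{2.2}$$

For the exponent-ray algorithm let v be interior. For a nonempty set K of strategies of player j, let $p_j(K)$ be $v_j$ restricted to K and rescaled to sum to one. By [5, definitions 3.1 and 3.7], at each point x of the path $x_j$ is a convex combination of $v_j$ and vectors $p_j(K)$. Each of these sets K contains all k with $\bar z_{jk}(x)>0$ and satisfies

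$$\bar z_{jk}(x)\ge\bar z_{jh}(x)\qquad\text{for }k\in K,\ h\notin K. \tag{2.3}$$

This algorithm also changes $z_{jk}$ by a small amount ±α at vertices where $x_{jk}=1$. We include this change in $\bar z$ and assume α ≤ 1. None of these properties depends on how ties between pivots are broken.

**Lemma 2.3** In a polymatrix game, for any grid size, all points of a sum-ray or product-ray path are 0-consistent with its starting point. All points of an exponent-ray path from an interior starting point are α-consistent with that point.

*Proof.* The difference $z_{jk}-z_{jh}=u_{jk}-u_{jh}$ is affine. It therefore equals $\bar z_{jk}-\bar z_{jh}$, up to an error of at most α for the exponent-ray algorithm.

Let $x_{jk}<v_{jk}$. Then $x_{jh}>v_{jh}$ for some h ≠ k, and for the first two algorithms (2.2) gives (2.1).

For the third algorithm, suppose that k were the unique maximizer of $\bar z_j(x)$. By (2.3), k would belong to every set K that occurs. Since $p_{jk}(K)\ge v_{jk}$ for $k\in K$, this would give $x_{jk}\ge v_{jk}$. Hence $\bar z_{jh}(x)\ge\bar z_{jk}(x)$ for some h ≠ k. □

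The class of adjustment paths also contains procedures that use no triangulation.

**Lemma 2.4** In a polymatrix game, each of the following continuous paths from v is an adjustment path with memory one and any positive tolerance.

a) A path of the linear tracing procedure [9], written as $x=(1-\lambda)v+\lambda\sigma$, where $0\le\lambda\le1$ and each $\sigma_j$ is a mixed best reply to x.

b) A path of the logit homotopy [17], on which $x_{jk}$ is proportional to $v_{jk}\exp(\lambda u_{jk}(x))$ for some λ ≥ 0.

c) An absolutely continuous trajectory, on a bounded time interval, with $\dot x_{jk}\ge0$ at almost all times at which k is the unique best reply of j. This includes the replicator and best reply dynamics.

*Proof.* In a), $x_{jk}<v_{jk}$ implies $\sigma_{jk}<1$, so some other strategy is a best reply.

In b), a best reply maximizes the exponential factor, so its probability is at least $v_{jk}$.

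In c), divide time into rounds in which every payoff varies by at most η/2, and use ordinary restarts. Suppose $x_{jk}(t)$ is below its value at the beginning of the round. Then k failed to be the unique best reply at some time in that round, and (2.1) follows. □

## 3. The game

The game G(L,q,M) has integer parameters L ≥ 2, q ≥ 3 and M ≥ 26. Its players are arranged in *levels* ℓ = 1,…,L. Each level consists of q *chains* (ℓ,c), c = 1,…,q. Each chain is a list of 6q players

$$A_1,B_1,C_1,\ A_2,B_2,C_2,\ \dots,\ A_{2q},B_{2q},C_{2q}.$$

Thus $N=6q^2L$. The first player of a chain is its *head*. The last is its *tail*, denoted by T(ℓ,c).

A player j who is not a head has a predecessor $j^-$ in his chain. His *rivals* are the players of the other chains of his level, except for their heads. Finally, d(s) is the number in {1,…,q} congruent to s modulo q.

Every player has a strategy *rest* with payoff zero. Its probability is denoted by $y_j=y_j(x)$. The other strategies are called *active*. Each player $B_s$ has two active strategies, and every other player has one.

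The intended roles are as follows. Player $A_s$ calls chain d(s) of the level below. Player $B_s$ waits until the tail of that chain is active. Player $C_s$ then keeps $B_s$ active, so that the next chain can be called. In this way a chain calls every chain of the level below twice. Rivals discourage each other from being active together.

**Definition 3.1** For a player j who is not a head, let

$$P_j(x)=y_{j^-}+\sum_{i\text{ a rival of }j}(1-y_i).$$

The payoffs of the active strategies of a player j in chain (ℓ,c) are given in table 1. The term $y_{T(\ell-1,d(s))}$ is omitted if ℓ = 1.

| player j | first active strategy | second active strategy |
|---|---|---|
| $A_1$ | $4D_{\ell c}-2$ | |
| $A_s$ (s ≥ 2) and $C_s$ (s ≥ 1) | $2-MP_j$ | |
| $B_s$ | $2-M(P_j+y_{T(\ell-1,d(s))})$ | $5-M(P_j+y_{C_s})$ |

Table 1. The payoffs in chain (ℓ,c).

Here $D_{L1}=1$ and $D_{Lc}=0$ for c ≠ 1. For ℓ < L,

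$$D_{\ell c}(x)=\sum_{\text{chains of level }\ell+1}\ \ \sum_{s:\,d(s)=c}\big(y_{A_{s+1}}-y_{A_s}\big), \tag{3.1}$$

where s ranges over 1,…,2q and $y_{A_{2q+1}}$ is read as 1.

All payoffs are affine in the strategies of the other players, so G(L,q,M) is a polymatrix game. A player interacts only with his own level and the adjacent levels. His number of neighbours and the integer coefficients of his payoffs are therefore bounded independently of L.

Put $\varepsilon_0=1/(6q^2M)$, and let x be an ε-solution with $0\le\varepsilon\le\varepsilon_0$. We say that player j is *on* if $y_j\le\varepsilon$, and *off* if $y_j\ge1-\varepsilon$. Let $U_j$ be the largest payoff of his active strategies at x. If $U_j\ge1$, then $\max_kz_{jk}(x)\ge y_jU_j\ge y_j$. If $U_j\le-1$, the component of $z_j(x)$ belonging to rest is at least $1-y_j$. Hence

$$U_j\ge1\ \text{ implies that j is on},\qquad U_j\le-1\ \text{ implies that j is off}. \tag{3.2}$$

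**Lemma 3.2** Suppose that the head of (ℓ,c) is on and the other heads of level ℓ are off. Then all players of (ℓ,c) are on and all other players of level ℓ are off.

*Proof.* We use induction on ℓ. If $j^-$ is off, then $U_j\le5-M(1-\varepsilon)\le-1$, so j is off. Thus the other chains of level ℓ are entirely off.

Suppose that some player of (ℓ,c) is not on, and let j be the first such player. His predecessor is on and his (q−1)(6q−1) rivals are off. Therefore

$$M(P_j+\varepsilon)\le 6q^2M\varepsilon\le1. \tag{3.3}$$

By (3.2) we have $U_j<1$. By table 1 and (3.3), this is possible only if $j=B_s$ for some s and ℓ ≥ 2. This settles the case ℓ = 1.

Let ℓ ≥ 2. The second active payoff of $B_s$ is less than 1, so (3.3) gives $My_{C_s}>3$. If s < 2q, the active payoff of $A_{s+1}$ is then less than −1, so that he and all later players of the chain are off. In all cases, among the A-players of level ℓ, the players $A_1,\dots,A_s$ of (ℓ,c) are on and all others are off.

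If their rest probabilities were exactly 0 and 1, formula (3.1) would give $D_{\ell-1,d}=1$ for d = d(s) and $D_{\ell-1,d}=0$ otherwise. Each of these sums contains at most 4q probabilities, so the actual values differ from these by at most $4q\varepsilon\le1/4$. By (3.2), the head of (ℓ−1,d(s)) is on and the other heads of that level are off.

By induction, T(ℓ−1,d(s)) is on. Then (3.3) shows that the first active payoff of $B_s$ is at least 1, a contradiction. □

**Theorem 3.3** Every $\varepsilon_0$-solution of G(L,q,M) satisfies $y_{T(L,1)}\le\varepsilon_0$. The game has exactly one equilibrium, and this equilibrium is pure and strict.

*Proof.* By (3.2), lemma 3.2 applies to the chain (L,1). This proves the first statement.

Now let ε = 0. If one chain of level ℓ+1 is on and the others are off, then $D_{\ell q}=1$ and $D_{\ell c}=0$ for c ≠ q. Applying lemma 3.2 from the top level downwards, we find that the chains (L,1) and (ℓ,q), ℓ < L, are active with probability one and that all other players rest.

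An active player $B_s$ receives 5 from his second active strategy and at most 2 from the first, so he uses the second. This determines x. Every active player receives at least 2, and every resting player would receive at most −2 from an active strategy. Hence x is a strict equilibrium. □

## 4. The length of the adjustment paths

Let r ≥ 1 and q = r+2. Throughout this section x(·) is an adjustment path in G(L,q,M) with tolerance 1 and memory r, whose starting point satisfies

$$y_j(v)\ge8/M\qquad\text{for all }j. \tag{4.1}$$

The barycentre satisfies (4.1) because M ≥ 26. A player who is not a head is called *high* at a point w if $y_j(w)\le7/M$. Heads are never called high. No player is high at v.

**Lemma 4.1** Let x be 1-consistent with w. Let j be a player, not a head, with $y_j(x)<y_j(w)$. Then

a) $y_{j^-}(x)\le6/M$, and $y_i(x)\ge1-6/M$ for every rival i of j;

b) if j is a player $B_s$ of level ℓ ≥ 2, then $C_s$ or T(ℓ−1,d(s)) is high at x.

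*Proof.* Apply (2.1) to the strategy rest. Some active strategy of j has payoff at least −1. In table 1, the expression multiplying M in that payoff is therefore at most 6/M. All its terms are nonnegative, so each is at most 6/M. □

The next lemma limits what can be stored.

**Lemma 4.2** At each point of the path, and at each point of the sets $W_\nu$, at most one chain of each level contains a high player.

*Proof.* Consider the convex set

$$Q=\{w\in S\mid y_i(w)+y_j(w)\ge16/M\text{ for all pairs of rivals }i,j\}.$$

It contains v by (4.1). Let x be 1-consistent with a point $w\in Q$, and let i and j be rivals. If neither $y_i$ nor $y_j$ is smaller at x than at w, their sum at x is at least 16/M. If one of them is smaller, then by lemma 4.1 the other is at least $1-6/M\ge16/M$. So $x\in Q$.

By induction on the rounds, Q contains the path and all sets $W_\nu$. Two rivals cannot both be high at a point of Q. □

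**Definition 4.3** A chain is *fresh* at time t if none of its players is high at x(t) or at a point of W(t). A *run* of a chain is an interval [a,b] such that the chain is fresh at time a and its tail is high at x(b).

The set $W(t)\cup\{x(t)\}$ has at most r+1 < q points. By lemma 4.2, *every level has a fresh chain at every time*. We show next that a fresh chain has to make all of its calls.

**Lemma 4.4** Let [a,b] be a run of (ℓ,c). For each player j of the chain other than the head, there is a first time $\tau_j\in(a,b]$ at which j is high. These times have the following properties.

a) They increase strictly along the chain.

b) At $x(\tau_j)$, every rival i of j has $y_i\ge1-6/M$.

c) If ℓ ≥ 2, then T(ℓ−1,d(s)) is high at $x(\tau_{B_s})$, for s = 1,…,2q.

*Proof.* Let j be a player of the chain who is high at some time in [a,b]. By continuity there is a first such time $\tau_j$, and $\tau_j>a$ because the chain is fresh at a.

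The points at which j is not high form a convex set. This set contains W(a) and all x(t) with $a\le t<\tau_j$. By definition 2.2(i), it also contains $\operatorname{conv}W(\tau_j)$. Hence $x(\tau_j)$ is 1-consistent with a point w for which

$$y_j(w)>7/M\ge y_j(x(\tau_j)),$$

and lemma 4.1 applies to j at $x(\tau_j)$.

In particular, $y_{j^-}(x(\tau_j))\le6/M$. Unless $j^-$ is the head, he is therefore high shortly before $\tau_j$. So $\tau_{j^-}$ exists and is smaller than $\tau_j$. Starting from the tail, which is high at x(b), we obtain the existence of all these times and property a). Property b) is part of lemma 4.1.a.

Finally, $\tau_{B_s}<\tau_{C_s}$, so $C_s$ is not high at $x(\tau_{B_s})$. Property c) follows from lemma 4.1.b. □

**Theorem 4.5** Let x(·) be an adjustment path in G(L,r+2,M) with tolerance 1 and memory r, starting at a point that satisfies (4.1). Suppose that x(1) is an $\varepsilon_0$-solution, or that it lies within distance 7/M of the equilibrium. Then the path has length at least

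$$2^{L-2}=2^{N/(6(r+2)^2)-2}.$$

*Proof.* We show that during a run of a chain of level ℓ ≥ 2 the path has length at least $2^{\ell-2}$. Let [a,b] be such a run, and consider the intervals

$$J_1=[a,\tau_{B_q}],\qquad J_2=[\tau_{B_q},\tau_{B_{2q}}].$$

They lie in [a,b] and have disjoint interiors. Let J be either of them. By lemma 4.4, the tail of every chain of level ℓ−1 is high at some time in J. One of these chains is fresh at the left end of J. So J contains a run of that chain.

Let ℓ = 2, and let i be the tail of another chain of level 1. By lemma 4.4.b, applied to the run just found, $y_i\ge1-6/M$ at some time in J. Also $y_i\le7/M$ at some time in J. The length of the path on J is therefore at least $1-13/M\ge1/2$, and its length on [a,b] is at least 1.

Let ℓ > 2. By induction the length on each of $J_1$ and $J_2$ is at least $2^{\ell-3}$, which proves the claim.

The chain (L,1) is fresh at time 0. By theorem 3.3, either assumption on x(1) makes its tail high at x(1). Thus [0,1] is a run of level L. □

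In the game experiments of [5], a restart point close to the boundary is first projected on the boundary. We allow for this by *rounding*: setting some probabilities that are at most 7/M equal to zero and rescaling the others. Rounding need not respect (2.1), but it does not affect the bound.

**Corollary 4.6** For paths with ordinary restarts, theorem 4.5 remains true if (2.1) is required only for the pairs (j,k) with $w_{jk}>7/M$. In particular, the segment from a point to its rounding may be inserted as a round.

*Proof.* Lemma 4.1 still holds whenever j is not high at w, which is the only case used in lemma 4.4. It remains to prove lemma 4.2.

Suppose that two rivals are both high at x(t), and let w be the starting point of the current round. If one of them were not high at w, lemma 4.1.a would show that the other is not high at x(t). So both are high at w. Going back through the rounds, both are high at v, which is impossible.

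Finally, along a rounding segment only probabilities that are initially at most 7/M decrease. □

## 5. Results for the algorithms

Take r = 1, so that q = 3, N = 54L and $\varepsilon_0=1/(54M)$. Let the initial point v have all probabilities at least 8/M. For the barycentre we can take M = 26, which gives $\varepsilon_0=1/1404$. A *step* is a linear programming pivot step or a rounding.

**Theorem 5.1** In G(L,3,M), starting from such a point v, the following hold.

a) Consider a computation in rounds, each beginning where the previous one ended or was interrupted, possibly after rounding. Each round may use any of the three algorithms with any grid size, provided that the exponent-ray algorithm is started only at interior points. Then at least $2^{N/54-2}$ steps are needed to reach an $\varepsilon_0$-solution.

b) There is a constant $m_0$, depending only on M, with the following property. If the grid size $m^{-1}$ and the perturbation α are at most $m_0^{-1}$, then the first round of the exponent-ray algorithm takes at least $2^{N/54-2}$ steps.

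c) Every path of lemma 2.4 that reaches an $\varepsilon_0$-solution has length at least $2^{N/54-2}$.

*Proof.* Part a) follows from lemma 2.3 and corollary 4.6. Part c) follows from lemma 2.4 and theorem 4.5.

For b), it suffices by a) to show that the round ends at an $\varepsilon_0$-solution. Let ω be the maximum of $|\bar z_{jk}-z_{jk}|$ over S and all (j,k). Two vertices of a simplex differ, in each factor of S, by $m^{-1}$ times a sum of at most three direction vectors of norm at most one. So the simplices have diameter at most 3/m. Each $z_{jk}$ has a Lipschitz constant bounded in terms of M alone. Hence $\omega\le\kappa/m+\alpha$, where κ depends only on M.

Let x be the end point. By [5, definition 3.8], for each j either $\bar z_j(x)\le0$, or $\bar z_{jh}(x)\ge0$ for all h with $x_{jh}>0$. Suppose that $\bar z_{jk}(x)>0$. Then the second alternative holds. Moreover $x_{jk}\ge v_{jk}\ge8/M$, because k lies in all the sets K of section 2. Since $x_j^Tz_j(x)=0$, we get

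$$(8/M)\,\bar z_{jk}(x)\le x_j^T\bar z_j(x)\le\omega.$$

Thus every component of z(x) is at most $(1+M/8)\,\omega$. This is at most $\varepsilon_0$ when $m_0$ is large enough. □

The long paths are not caused by degeneracy. Change all payoff functions by at most $\varepsilon_0/4$ on S. An adjustment path with tolerance 1/2 in the new game has tolerance 1 in the old one. An $(\varepsilon_0/2)$-solution of the new game is an $\varepsilon_0$-solution of the old one. With these constants, theorem 4.5 therefore holds on an open set of games.

We now ask how far theorem 4.5 can itself be improved. First, a shortest adjustment path never needs more segments than the product-ray algorithm has rays.

**Theorem 5.2** In every polymatrix game and for every $v\in S$, there is an adjustment path from v to an equilibrium with tolerance 0, a single round and at most $\prod_j(n_j+1)$ segments.

*Proof.* For each pure strategy vector $\mathbf k=(k_1,\dots,k_N)$, define the polytope

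$$F(\mathbf k)=\{x\in S\mid x_{jk_j}\ge v_{jk_j}\text{ and }u_{jk_j}(x)\ge u_{jh}(x)\text{ for all }j,h\}.$$

All its points are 0-consistent with v.

The linear tracing procedure is feasible for every finite game and every prior [11]. That is, there is a continuous path of pairs (λ,σ) as in lemma 2.4.a, leading from λ = 0 to λ = 1. The points $x=(1-\lambda)v+\lambda\sigma$ then lead from v to an equilibrium. For each j, some $k_j$ in the support of $\sigma_j$ satisfies $\sigma_{jk_j}\ge v_{jk_j}$. Hence each of these points lies in some $F(\mathbf k)$.

By connectedness, there is a sequence of distinct polytopes $F(\mathbf k)$ in which consecutive members intersect, the first contains v and the last contains an equilibrium. One segment in each member gives the path. □

For polymatrix games with at most three strategies per player and fixed memory, the worst-case number of segments of a shortest adjustment path is thus $2^{\Theta(N)}$. For a fixed number of players it is polynomial in the numbers of strategies. The lower bound therefore depends on the simplotope having many factors.

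Second, it is essential that all players compare x with the same point.

**Theorem 5.3** Suppose that three points are stored, initially equal to the starting point, and that each may be replaced by the current point at any time. Require only that a unique best reply have at least the smallest of its three stored probabilities. Then in every finite game, from every starting point, there is such a path to an equilibrium with at most 4N+1 segments.

*Proof.* For j = 1,…,N, store the current point and move player j alone to a pure best reply. His payoffs do not change during the move, so the requirement is met. After N segments we are at a pure strategy vector a, which we keep stored.

We also store a pure strategy vector w, initially a. Put

$$E=\{j\mid w_j\ne a_j\},\qquad S_E=\{x\in S\mid x_j=a_j\text{ for all }j\notin E\}.$$

Each strategy of a player in E has probability zero in a or in w. So all points of $S_E$ meet the requirement.

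Suppose that there are $x\in S_E$ and $j\notin E$ such that $a_j$ is not a best reply to x. Move to x, then move player j alone to a pure best reply, and store the result as the third point. All points of $S_{E\cup\{j\}}$ now meet the requirement. Move to the vector obtained from w by giving j his new strategy, and store it in place of w. With three segments we have enlarged E by one player. This can happen at most N times.

When no such x and j exist, every equilibrium of the game restricted to $S_E$ is an equilibrium of the whole game. One more segment reaches such a point. □

Theorems 5.2 and 5.3 assert that paths exist. They do not provide efficient ways of finding them. Together with theorem 4.5 they show where the obstacle lies. A path-following method that is polynomial on polymatrix games must give up consistency with a common reference point formed from boundedly many stored points. Changing the rays, the triangulation or the times of restart, while keeping that consistency, cannot suffice.

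Three cases are not covered here. The first is the exponent-ray algorithm with a coarse first grid followed by restarts on the boundary, as in the experiments of [5]. The boundary projections used there can violate (2.1). The second is that of games with only two strategies per player. The third is that of the international trade economies which form the other application in [5].

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", SIAM Journal on Applied Algebra and Geometry 2 (2018) 140-178.

[2] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games", arXiv:2601.23248, 2026.

[3] C. Daskalakis, P.W. Goldberg and C.H. Papadimitriou, "The complexity of computing a Nash equilibrium", SIAM Journal on Computing 39 (2009) 195-259.

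[4] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: strong inapproximability for PPAD", Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.

[5] T.M. Doup, A.H. van den Elzen and A.J.J. Talman, "Simplicial algorithms for solving the nonlinear complementarity problem on the simplotope", Research Memorandum, Tilburg University, Tilburg, The Netherlands, March 1986.

[6] T.M. Doup and A.J.J. Talman, "A new simplicial variable dimension algorithm to find equilibria on the product space of unit simplices", Mathematical Programming 37 (1987) 319-355.

[7] A. Fabrikant, C.H. Papadimitriou and K. Talwar, "The complexity of pure Nash equilibria", Proceedings of the 36th ACM Symposium on Theory of Computing (2004) 604-612.

[8] P.W. Goldberg, C.H. Papadimitriou and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions", ACM Transactions on Economics and Computation 1 (2013), article 9; arXiv:1006.5352.

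[9] J.C. Harsanyi, "The tracing procedure: a Bayesian approach to defining a solution for n-person noncooperative games", International Journal of Game Theory 4 (1975) 61-94.

[10] R.A. Hearn and E.D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation", Theoretical Computer Science 343 (2005) 72-96.

[11] P.J.J. Herings, "Two simple proofs of the feasibility of the linear tracing procedure", Economic Theory 15 (2000) 485-490.

[12] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points", Journal of Complexity 5 (1989) 379-416.

[13] G. van der Laan and A.J.J. Talman, "On the computation of fixed points in the product space of unit simplices and an application to noncooperative N-person games", Mathematics of Operations Research 7 (1982) 1-13.

[14] W.J. Paul, R.E. Tarjan and J.R. Celoni, "Space bounds for a game on graphs", Mathematical Systems Theory 10 (1977) 239-251.

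[15] R. Savani and B. von Stengel, "Hard-to-solve bimatrix games", Econometrica 74 (2006) 397-429.

[16] M.J. Todd, "On the computational complexity of piecewise-linear homotopy algorithms", Mathematical Programming 24 (1982) 216-224.

[17] T.L. Turocy, "A dynamic homotopy interpretation of the logistic quantal response equilibrium correspondence", Games and Economic Behavior 51 (2005) 243-263.
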